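\documentclass[a4paper,12pt,notitlepage,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{setspace}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textsc{#1:} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\ell}}
\newcommand{\hi}{\bar{\ell}}
\allowdisplaybreaks[1]

\begin{document}\onehalfspacing

\title{Regulating Acquihires: Quorum Rules and the Cost of Preventing Talent Hoarding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A firm may buy a startup to use its team or to keep the team from a rival. We characterize the best welfare guarantee of a regulator who observes neither motive. Firms have independent private information and finitely many match types, the regulator can commit, and welfare depends only on the acquirer and its match. With symmetric firms and two match types, a fee and a quorum are optimal for every range of possible losses from a rival's acquisition: the startup is sold only if enough firms ask to buy it. This prevents hoarding and yields at least half of the first-best gain. With asymmetric firms, more types and unrestricted losses, the best guarantee is the value of a linear program and is at least $1/e$ of the first-best gain, for any number of firms. If a disinterested party knows the distribution of matches, a regulator who does not can approach this guarantee in the unique equilibrium of a single mechanism.
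\end{abstract}

\newpage

\section{Introduction}

A firm's willingness to pay for a startup's team has two sources. One is what the team would add to its business. The other is what it would lose if the team joined a competitor. \citet{BLL} show that the second source can produce \emph{talent hoarding}: a firm with little use for the team buys the startup because a rival might use it well. Such acquihires can harm consumers even though the startup competes with neither firm.

What should a competition authority do about this? \citet{BLL} compare allowing all acquihires with banning them all. Either policy can be better, depending on how likely a good match is, and the authority is unlikely to know that probability. They leave the merits of stricter scrutiny as an open question. Charging for approval does not settle it, since a poorly matched firm with much to lose may pay more than a well-matched firm with little to lose.

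This paper solves the regulator's problem when it may commit to any procedure, including any payments. There are $n$ firms. Each privately knows its \emph{match} with the startup and its \emph{exposure}, the profit it loses when a rival acquires the startup. Information is independent across firms, and matches take finitely many values. The regulator's objective, such as consumer surplus or the productivity of the team, depends on the acquirer and its match. We ask how much welfare can be guaranteed over all distributions of exposures, and obtain three results.

First, when exposures are unrestricted, the best guarantee is the value of a linear program (Proposition \ref{prop:value}). Its main constraint says that a firm's report cannot change the chances of any type of any rival, on average over the remaining firms. Preemption is then futile. No mechanism does appreciably better against widely dispersed exposures, even if the regulator knows every distribution and selects the equilibrium. Conversely, one mechanism comes arbitrarily close to this value in its \emph{unique} equilibrium and uses no distributional information. The regulator needs to know the possible matches and their welfare effects. The probabilities come from a forecast by the entrepreneur, who shares the firms' prior and is left with no stake in the sale.

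Second, we solve the symmetric two-type environment of \citet{BLL} explicitly, for every number of firms and every interval of possible exposures (Proposition \ref{prop:quorum}). The optimal policy is a \emph{quorum rule}. The regulator posts a fee, asks who wants to buy, and approves a sale only if there are enough requests. The buyer is drawn at random from the applicants. To see why this works, take three firms, each a good match with probability one half. Approve a sale for sure after two or three requests, and with probability $1/3$ after one. If a firm stays silent, a rival gets the team with probability $\frac12\cdot\frac13+\frac14=\frac5{12}$. If it applies, the probability is $\frac12\cdot\frac12+\frac14\cdot\frac23=\frac5{12}$. A request sometimes displaces a rival, but just as often it unlocks a sale to one. The optimal quorum rule eliminates hoarding and retains at least half of the first-best gain. For a fixed probability of a good match, the loss vanishes as the number of firms grows, and we find the exact rate (Proposition \ref{prop:cost}).

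Third, a constant share of the first-best gain can be secured without symmetry or two types. For any number of firms, any finite match distributions and unrestricted exposures, the share is at least $1/e$ (Proposition \ref{prop:general}). It is at least one half when at most one firm is expected to be a desirable acquirer, and no constant above one half is possible. We do not determine where between $1/e$ and $1/2$ the best general constant lies. By contrast, mechanisms that must work in dominant strategies can guarantee only $1/n$ (Proposition \ref{prop:expost}).

\paragraph{Related literature.} The environment and the question come from \citet{BLL}. The preemption motive goes back to \citet{GN}, while \citet{CEM} and \citet{BJN} study other anticompetitive motives for buying startups. \citet{BS} and \citet{NW} design merger policy for an authority that knows less than the firms. Our policy differs in making approval of one firm's purchase depend on the interest shown by its competitors.

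The sale of an object with externalities is studied by \citet{JMS96,JMS99} and \citet{JM00}. In \citet{JMS99}, buyers privately know the externalities they suffer, as they do here, and the seller maximizes revenue. Our upper bound in Proposition \ref{prop:value} starts from the convexity of indirect utility used in that paper. \citet{MS} determine when an ordinary auction allocates a scarce input well although bids mix use value and foreclosure value; see also \citet{ENW} and \citet{RS}. We optimize over all mechanisms when foreclosure values are private and their distribution is unknown, and we bound the resulting loss.

The idea of disarming a motive by denying agents any influence on each other is due to \citet{BierN} and \citet{BarN}. They consider concerns about others' monetary payoffs, which transfers can neutralize without changing the allocation. In our setting the allocation itself does the harm, so it must be distorted. \citet{FKKV} and \citet{PSZ} study robustness to small externalities or to secondary goals. \citet{KNPW} show that, with two opposed agents and no transfers, incentive compatibility makes the expected decision independent of each agent's report. Our constraint is a counterpart for many agents, and it arises even though transfers are available.

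Two tools are borrowed. Obtaining the prior from participants is an idea of \citet{CR} and \citet{ACM}; we use the scoring rule of \citet{Brier}. The bound of $1/e$ rests on a contention resolution scheme \citep{CVZ}. Our construction starts from the exponential acceptance probabilities of \citet{LS} and modifies the scheme so that no single contender affects another's chances. The constant $1/e$ also appears, under different restrictions, in \citet{Fu} and \citet{Livanos}.

\section{Model}\label{sec:model}

There are $n\geq2$ risk-neutral firms and a startup that earns its entrepreneur $\pi_E$ if it stays independent. At most one firm can acquire it. Firm $i$'s \emph{match} $\theta_i$ is the increase in its profit from an acquihire, net of $\pi_E$. The match has a distribution $f_i$ with full support on a finite set $\Theta_i\subset\R$. We write $f=(f_1,\dots,f_n)$. Talent hoarding is an acquisition by a firm with $\theta_i<0$.

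If firm $j$ acquires the startup with match $\theta_j$, firm $i\neq j$ loses $\ell_{ij}(\theta_j)\geq0$. The vector $\ell_i=(\ell_{ij}(\tau))_{j\neq i,\,\tau\in\Theta_j}$ is firm $i$'s \emph{exposure}. Firm $i$ privately observes $(\theta_i,\ell_i)$, and these pairs are independent across firms. An \emph{exposure structure} $G$ specifies the distribution of each $\ell_i$ given $\theta_i$. The firms and the entrepreneur know $f$ and $G$. The entrepreneur is risk neutral and has no other information.

An acquirer pays the entrepreneur $\pi_E$, so she is indifferent about the sale. Relative to the status quo, firm $i$ therefore obtains $\theta_i$ if it acquires the startup, $-\ell_{ij}(\theta_j)$ if $j$ does, and zero if nobody does, less any payment to the regulator.

An acquisition by firm $i$ changes welfare by $w_i(\theta_i)$. Payments do not affect welfare.

\begin{assumption}\label{ass:w}
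Each $w_i$ is nondecreasing and takes both a positive and a nonpositive value.
\end{assumption}

We maintain this assumption throughout. A regulator concerned with the allocation of talent has $w_i(\theta_i)=\theta_i$. Under a consumer standard, $w_i$ is the change in consumer surplus, including the loss of the startup's product. A match is \emph{eligible} if $w_i(\theta_i)>0$. Selling only to eligible firms rules out hoarding whenever hoarding does not raise welfare. The first-best gain is
\[
W^{FB}=\E\max\{0,w_1(\theta_1),\dots,w_n(\theta_n)\}.
\]

The regulator commits to a \emph{mechanism}. The firms and the entrepreneur send messages, which determine the payments and the probability that each firm acquires the startup. Procedures with several stages are included through their normal forms. Matches and exposures are never verified. Let $W(f,G)$ be the supremum of expected welfare over all mechanisms and all their Bayes--Nash equilibria, with the usual measurability and integrability requirements. This benchmark lets the regulator know $(f,G)$, select the equilibrium, and compel participation. In the mechanisms we construct, any firm can decline and pay nothing.

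\paragraph{Example.} In the baseline model of \citet{BLL}, two symmetric firms earn $\Pi_F$, and each has a high match with probability $\lambda$. An acquihire of quality $s\in\{L,H\}$ gives the acquirer $\bar\Pi_F^s$ and its rival $\underline\Pi_F^s$. Consumer surplus changes from $CS_F+CS_E$ to $CS_s$. In our notation,
\[
\theta_s=\bar\Pi_F^s-\Pi_F-\pi_E,\qquad \ell(\theta_s)=\Pi_F-\underline\Pi_F^s,\qquad w_s=CS_s-CS_F-CS_E,
\]
with $\theta_L<0<\theta_H$. Their Proposition 1 shows that a low-match first mover buys the startup when $\lambda\ell(\theta_H)\geq-\theta_L$. The policy trade-off arises when $w_L<0<w_H$. A ban then yields zero, while unregulated hoarding yields $\lambda w_H+(1-\lambda)w_L$. \hfill$\square$

\section{Neutralizing Preemption}\label{sec:neutral}

An \emph{allocation rule} assigns to each profile of matches probabilities $x_1(\theta),\dots,x_n(\theta)\geq0$ with sum at most one. We call it \emph{neutral} if there are nondecreasing functions $Q_j$ such that
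\begin{align}\label{eq:neutral}
\E[x_j(\theta)\mid\theta_i,\theta_j]=Q_j(\theta_j)\qquad\text{for all } i\neq j,\ \theta_i\in\Theta_i,\ \theta_j\in\Theta_j.
\end{align}
Firm $j$'s chances may depend on its rivals' matches jointly, but on average they do not depend on any one of them. Define
\begin{align}\label{eq:V}
V(f)=\max_{x\text{ neutral}}\ \E\sum_i w_i(\theta_i)x_i(\theta).
\end{align}
This is a finite linear program in which exposures do not appear.

\begin{proposition}[The best guarantee]\label{prop:value} $ $
\begin{enumerate}[label=(\roman*)]
\item For every $\varepsilon\in(0,1)$ there is a mechanism, depending only on $\varepsilon$ and $(\Theta_i,w_i)_{i\leq n}$, that has a unique equilibrium (up to null sets) for every $f$ and $G$. In that equilibrium only eligible firms acquire the startup, and welfare is at least $(1-\varepsilon)V(f)$.
\item Let $z_1,\dots,z_n$ be any nonnegative random vectors that have densities and are independent of each other and of the matches. Let $G^\kappa$ be the exposure structure with $\ell_i=\kappa z_i$. Then $W(f,G^\kappa)\to V(f)$ as $\kappa\to\infty$.
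\end{enumerate}
In particular, $\inf_G W(f,G)=V(f)$.
\end{proposition}

\begin{proof}
We prove (i) here and (ii) in Appendix \ref{app:value}. Let $\theta_i^0$ be firm $i$'s highest ineligible match and $\theta_i^1<\dots<\theta_i^{R_i}$ its eligible matches. Firm $i$ reports $h_i\in\{0,\dots,R_i\}$. The sincere report is $0$, meaning that it declines, if its match is ineligible, and $h$ if its match is $\theta_i^h$. Simultaneously, the entrepreneur announces a distribution $\phi_i$ for each firm's report.

If every $\phi_i$ has full support, let $x^\phi$ solve \eqref{eq:V} for independent matches $\theta_i^h$ with probabilities $\phi_i(h)$, subject to never selecting a firm that declines.\footnote{Take the solution of least Euclidean norm. It is a semialgebraic, hence measurable, function of $\phi$.} Otherwise let $x^\phi=0$. Firm $i$ is selected with probability
\[
(1-\varepsilon)\,x_i^\phi(h_1,\dots,h_n)+\frac{\varepsilon h_i}{nR_i}.
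\]
Let $Q_i^h$ be the expectation of this probability when $i$ reports $h$ and the other reports are drawn from $\phi$. Then $0=Q_i^0<Q_i^1<\dots<Q_i^{R_i}$. Fix numbers $c_i^s\in(\theta_i^{s-1},\theta_i^s)$. A firm selected after reporting $h$ pays the fee $\sum_{s=1}^h c_i^s(Q_i^s-Q_i^{s-1})/Q_i^h$, and the other firms pay nothing. The entrepreneur receives the reward $\varepsilon\sum_i\big(1+2\phi_i(h_i)-\|\phi_i\|_2^2\big)\geq0$.

Consider any equilibrium, and let $\psi_i$ be the distribution of firm $i$'s report. The entrepreneur's expected reward is a constant minus $\varepsilon\sum_i\|\phi_i-\psi_i\|_2^2$, so she announces $\phi=\psi$. Reports are independent. Hence, conditional on $j$'s information and report $h_j$, firm $j$ is selected with probability $Q_j^{h_j}$ whatever $i$ reports. This follows from \eqref{eq:neutral} if $\psi$ has full support, and from $x^\phi=0$ otherwise. Firm $i$'s payoff from reporting $h$ is therefore
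\[
\sum_{s=1}^{h}(\theta_i-c_i^s)(Q_i^s-Q_i^{s-1})-\sum_{j\neq i}\E\big[\ell_{ij}(\theta_j)Q_j^{h_j}\mid\ell_i\big].
\]
The second term does not depend on $h$, and the first is uniquely maximized by the sincere report. So every equilibrium has sincere reports and a correct forecast. The same calculation shows that this profile is an equilibrium.

Finally, take a solution of \eqref{eq:V} and set $x_j=0$ whenever $\theta_j$ is ineligible. This preserves neutrality and does not lower welfare. Its conditional expectation given the sincere reports is feasible in the program defining $x^\phi$. Thus $x^\phi$ yields at least $V(f)$. The term $\varepsilon h_i/(nR_i)$ selects only eligible firms and so adds nonnegative welfare.
\end{proof}

The forecast does two things. It supplies the probabilities that the regulator lacks. It also removes equilibria in which firms preempt because they expect others to do so, since the rule is neutral with respect to whatever behavior is anticipated. The acquirer's fee is below its match, and it can be made positive if all eligible matches are positive.

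Part (ii) says that neutrality cannot be avoided. One might try to screen firms by selling them protection against particular rivals. When exposures are widely dispersed, however, a firm's choice of protection is driven by its exposure and says almost nothing about its match. Averaged over exposures, every mechanism is then almost neutral. The densities are arbitrary, so the conclusion still holds if we require better-matched rivals to cause larger losses.

\section{Quorum Rules}\label{sec:quorum}

We now take the environment of the example with $n$ firms, and allow the regulator partial knowledge of exposures. Each match is $\theta_H>0$ with probability $\lambda\in(0,1)$ and $\theta_L<0$ otherwise. The welfare effects are $w_L\leq0<w_H$. The regulator knows $\lambda$ and bounds $0\leq\lo<\hi\leq\infty$. Let $\mathcal G$ be the set of all exposure structures with
\[
\lo\leq\ell_{ij}(\theta_H)\leq\hi\qquad\text{and}\qquad 0\leq\ell_{ij}(\theta_L)\leq\ell_{ij}(\theta_H).
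\]
Let $K$ be the number of high matches, so that $W^{FB}=w_H\Pr(K\geq1)$. Define
\begin{align}\label{eq:rho}
\rho\equiv\frac{\theta_H-\theta_L}{\hi-\lo},\qquad m\equiv n\lambda+(1-\rho)(1-\lambda),
\end{align}
with $\rho=0$ if $\hi=\infty$. A low $\rho$ means that uncertainty about the preemption motive is large relative to the difference between matches.

In a \emph{quorum rule} $(k,\alpha)$, with $k\in\{1,\dots,n\}$ and $\alpha\in(0,1]$, the firms simultaneously say whether they wish to buy. A sale is approved for sure if more than $k$ do, with probability $\alpha$ if exactly $k$ do, and never otherwise. The buyer is drawn uniformly from the applicants and pays a posted fee. Behavior is \emph{sincere} if exactly the high-match firms apply.

\begin{proposition}[Optimal regulation]\label{prop:quorum}
In the symmetric two-type environment, choose a quorum rule as follows, and let $A$ be its probability of a sale under sincere behavior.
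\begin{enumerate}[label=(\roman*)]
\item If $\rho\geq\Pr(K\geq2\mid K\geq1)$, take $(k,\alpha)=(1,1)$, so that $A=\Pr(K\geq1)$.
\item Otherwise take the unique $(k,\alpha)$ with $\E[K\mid\text{sale}]=m$. Then
\begin{align}\label{eq:A}
A=\min_{j\in\mathbb N,\ 1\leq j<m}\frac{\E(K-j)^+}{m-j}<\Pr(K\geq1).
\end{align}
\end{enumerate}
There is a fee with which sincere behavior is an equilibrium for every $G\in\mathcal G$, giving welfare $w_HA$. No mechanism guarantees more: $\inf_{G\in\mathcal G}W(f,G)=w_HA$.
\end{proposition}

\begin{proof}
Write $P_j=\Pr(K=j)$ and $T_j=\Pr(K\geq j)$. Summing the identity $(j-n\lambda)P_j=(1-\lambda)\big(jP_j-(j+1)P_{j+1}\big)$ gives
\begin{align}\label{eq:tail}
\E[K\mid K\geq j]=n\lambda+(1-\lambda)\,jP_j/T_j.
\end{align}

\emph{Step 1: An auxiliary program.} Consider
\begin{align}\label{eq:aux}
\max\ \E\,a(K)\quad\text{subject to}\quad 0\leq a\leq1,\quad a(0)=0,\quad \E[a(K)(K-m)]\geq0.
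\end{align}
By \eqref{eq:tail}, the condition in (i) is equivalent to $\E[K\mid K\geq1]\geq m$. In that case $a=\one\{K\geq1\}$ solves \eqref{eq:aux}. Otherwise, tighten the quorum continuously from $(1,1)$ to $(n,1)$. The mean $\E[K\mid\text{sale}]$ rises continuously and strictly from below $m$ to $n>m$. So the rule in (ii) exists, is unique, and has $k<m$ and $A<T_1$. For any feasible $a$ and any $j<m$,
\[
(m-j)\,\E\,a(K)\leq\E[a(K)(K-j)]\leq\E(K-j)^+.
\]
For the quorum rule and $j=k$, both inequalities are equalities. This proves \eqref{eq:A} and shows that \eqref{eq:aux} has value $A$ in both cases.

\emph{Step 2: An accounting identity.} Fix any mechanism and strategy profile. Conditional on $\theta_i=\theta_s$, let $q_i^s$ be the probability that $i$ acquires the startup and $y_i^s$ the probability that a high-match rival does. Let $a(K)$ be the probability, given $K$, that some high-match firm acquires it. Then
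\[
\sum_iq_i^H=\frac{\E\,a(K)}{\lambda},\quad \sum_i(q_i^H+y_i^H)=\frac{\E[a(K)K]}{\lambda},\quad \sum_iy_i^L=\frac{\E[a(K)(n-K)]}{1-\lambda}.
\]
Combining these equations yields
\begin{align}\label{eq:account}
\sum_i\big(y_i^L-y_i^H-\rho q_i^H\big)=\frac{\E[a(K)(m-K)]}{\lambda(1-\lambda)}.
\end{align}

\emph{Step 3: No mechanism guarantees more.} Suppose $\hi<\infty$. Let $\ell_{ij}(\theta_L)=0$, and let $\ell_{ij}(\theta_H)$ equal $\lo$ if firm $i$ has a high match and $\hi$ if it has a low match. In equilibrium neither type of firm $i$ gains by imitating the other. Adding these two conditions cancels the payments and leaves
\[
(\hi-\lo)(y_i^L-y_i^H)\leq(\theta_H-\theta_L)(q_i^H-q_i^L).
\]
Hence $y_i^L-y_i^H\leq\rho q_i^H$. By \eqref{eq:account}, $a$ is feasible in \eqref{eq:aux}. Since $w_L\leq0$, welfare is at most $w_HA$. If $\hi=\infty$, apply this argument with finite upper bounds tending to infinity, and note that \eqref{eq:A} is continuous as $\rho\downarrow0$.

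\emph{Step 4: Implementation.} Under the quorum rule with sincere behavior, $q=q_i^H>0$ and $d=y_i^L-y_i^H$ do not depend on $i$. In case (ii), \eqref{eq:account} gives $d=\rho q$. In case (i) it gives $d\leq\rho q$, and $d\geq0$ because a request can only displace a rival. Set the fee $c=\theta_H+\lo\,d/q$. Let $\hat\ell_i$ be the average of $\ell_{ij}(\theta_H)$ over $j\neq i$. Firm $i$'s gain from applying is
\[
(\theta_i-c)q+\hat\ell_id=(\theta_i-\theta_H)q+(\hat\ell_i-\lo)d.
\]
Since $0\leq d\leq\rho q$, this is nonnegative for a high match and nonpositive for a low match.
\end{proof}

A fee alone thus guarantees the first best exactly when $\rho$ is at least the probability that a startup with one good suitor has a second. Below that threshold no mechanism does. The regulator must then block some acquisitions it knows to be desirable, and it blocks those that attract the \emph{least} interest. It is the possibility of completing a quorum that makes a preemptive request unattractive.

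When $\rho=0$ we have $d=0$. Sincere behavior is then a strict equilibrium with no fee at all. With two firms the rule is equivalent to giving one firm, chosen by a coin toss, an exclusive option on the startup. With more firms it can do better, as Table \ref{tab:quorum} shows. For every $\rho$, the exclusive option $a(K)=K/n$ is feasible in \eqref{eq:aux}, so $A\geq\lambda$. If $w_L<0$, the optimal quorum rule is therefore strictly better than both a ban and unregulated hoarding, for every $\lambda$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
$n$ & $k$ & $\alpha$ & $A$ & $\Pr(K\geq1)$\\ \hline
2 & 1 & 0.500 & 0.500 & 0.750\\
3 & 1 & 0.333 & 0.625 & 0.875\\
5 & 2 & 0.700 & 0.719 & 0.969\\
10 & 4 & 0.987 & 0.826 & 0.999
\end{tabular}
\caption{The optimal quorum rule for $\lambda=1/2$ and unbounded exposures.}
\label{tab:quorum}
\end{table}

The next result, proved in Appendix \ref{app:cost}, measures the desirable acquisitions that are lost.

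\begin{proposition}[The cost of preventing hoarding]\label{prop:cost}
In the symmetric two-type environment, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For all $n$, $\lambda$ and $\rho$, we have $w_HA\geq\frac12W^{FB}$. For $\rho=0$ and any fixed $n$, the ratio $w_HA/W^{FB}$ tends to $\frac12$ as $\lambda\to0$.
\item For fixed $\lambda$ and fixed $\rho<1$, as $n\to\infty$,
\[
1-A\sim(1-\rho)\sqrt{\frac{1-\lambda}{\lambda\,n\ln n}}.
\]
\end{enumerate}
\end{proposition}

For $\rho\geq1$ the first best is attained with any number of firms. For $\rho<1$, part (ii) shows that a large number of firms substitutes for knowledge of their exposures, although slowly. The result does not require exposures to shrink as the market grows.

\section{General Match Distributions}\label{sec:general}

We return to the general model. The regulator now cares which eligible firm obtains the team. A better offer from one firm should then reduce the chances of another, which is what neutrality forbids. One might expect the loss to grow with the number of firms or with the dispersion of matches. It remains bounded.

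\begin{proposition}[A constant share of the first best]\label{prop:general}
For any number of firms, any independent finite match distributions, and any welfare functions satisfying Assumption \ref{ass:w}:
\begin{enumerate}[label=(\roman*)]
\item $V(f)\geq W^{FB}/e$.
\item If $\sum_{i\neq j}\Pr(w_i(\theta_i)>0)\leq1$ for every $j$, then $V(f)\geq W^{FB}/2$.
\end{enumerate}
For no $n\geq2$ can the constant in (ii) be increased.
\end{proposition}

The condition in (ii) always holds in a duopoly. It also holds when the expected number of eligible firms is at most one. Part (i) relies on the following lemma, proved in Appendix \ref{app:lottery}.

\begin{lemma}\label{lem:lottery}
Let $S$ be a random set containing each firm $i$ independently with probability $p_i\in(0,1)$, where $\sum_ip_i\leq1$. There are numbers $u_j(S)\geq0$ for $j\in S$, with $\sum_{j\in S}u_j(S)\leq1$ for every $S$, such that for all $j$ and all $i\neq j$,
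\[
\E[u_j(S)\mid j\in S]=\E[u_j(S)\mid i,j\in S]=1/e.
\]
No larger constant is possible for all $n$ and $(p_i)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Rank all pairs $(i,\theta_i)$ lexicographically by $(w_i(\theta_i),i,\theta_i)$. The first best selects the highest-ranked firm if it is eligible.

(i) Let $p_i<1$ be the probability that the first best selects $i$, so that $\sum_ip_i\leq1$. Ignore firms with $p_i=0$. Put firm $i$ in $S$ when its match lies in the top $p_i$ of its distribution, randomizing independently at the boundary. Select $j\in S$ with probability $u_j(S)$. By Lemma \ref{lem:lottery}, a firm $j\in S$ is selected with probability $1/e$ given $i\in S$, and hence also given $i\notin S$. The rule is therefore neutral, with $Q_j(\theta_j)=\Pr(j\in S\mid\theta_j)/e$. Its welfare is $\frac1e\sum_j\E[w_j(\theta_j)\one\{j\in S\}]$. Among events of probability $p_j$, the event $j\in S$ maximizes the expectation of $w_j(\theta_j)$ over the event. The sum is thus at least $W^{FB}$.

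(ii) Fix a firm $j$ with an eligible match $\theta_j$. For $i\neq j$, let $b_i$ be the probability that $i$ outranks $(j,\theta_j)$. Only eligible matches do so, and hence $b_i<1$ and $b\equiv\sum_{i\neq j}b_i\leq1$. Set
\[
x_j(\theta)=\begin{cases}(1-b)/2&\text{if no firm outranks }j,\\ (1-b_i)/2&\text{if $i$ is the only firm that outranks }j,\\ 0&\text{otherwise.}\end{cases}
\]
Ineligible firms are never selected. The rule is feasible because only the two highest-ranked firms can be selected, each with probability at most $1/2$.

Let $B=\prod_{i\neq j}(1-b_i)$, the probability that the first best selects $j$ given $\theta_j$. Given that $i$ outranks $j$, the expectation of $x_j$ is $B/2$. Given $\theta_j$ alone, it is $(1-b)B/2+\sum_{i\neq j}b_iB/2=B/2$. It is therefore also $B/2$ given that $i$ does not outrank $j$. Since $x_j$ depends on $\theta_i$ only through this comparison, and $B$ is nondecreasing in $\theta_j$, the rule is neutral. Every type is selected half as often as in the first best, so welfare is $W^{FB}/2$.

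For the last claim, take the two-type environment with $\lo=0$, $\hi=\infty$ and $\lambda\to0$. Propositions \ref{prop:value} and \ref{prop:quorum} give $V(f)\leq w_HA$, and Proposition \ref{prop:cost}(i) applies.
\end{proof}

Together with Proposition \ref{prop:value}(i), this gives a single mechanism that sells only to eligible firms and secures at least $(1-\varepsilon)W^{FB}/e$ in its unique equilibrium. The guarantee holds for all match probabilities and all exposures, and the regulator needs to know neither.

\section{Limits of the Approach}\label{sec:limits}

\paragraph{Dominant Strategies.} A neutral rule balances the effects of a report in expectation. One might prefer an \emph{ex post equilibrium}, in which each firm's strategy remains optimal for almost every realization of its rivals' information. This includes equilibria in dominant strategies. The stronger requirement is costly, as we show in Appendix \ref{app:value}.

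\begin{proposition}[Ex post incentives]\label{prop:expost}
Let $G^\kappa$ be as in Proposition \ref{prop:value}(ii). As $\kappa\to\infty$, the supremum of welfare over all mechanisms and their ex post equilibria converges to $\max_i\E[w_i(\theta_i)^+]$, which is attained by an exclusive option for one firm.
\end{proposition}

This value is always at least $W^{FB}/n$. In the two-type environment it equals $\lambda w_H$, and its ratio to $W^{FB}$ tends to $1/n$ as $\lambda\to0$. The constant guarantees of Propositions \ref{prop:cost} and \ref{prop:general} therefore depend on firms being uncertain about each other. In particular, requests should be confidential.

\paragraph{Commitment.} The regulator sometimes rejects a sale to a firm it knows to be eligible. That rejection must be final, and it must also cover hiring the team directly. Otherwise a firm could again hope to forestall a rival's later purchase. Our equilibrium concept also does not address collusion among the firms or with the entrepreneur.

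\paragraph{The Entrepreneur.} Proposition \ref{prop:value}(i) needs a forecaster with no stake in the allocation. If the entrepreneur gains from a sale, an outside party who shares the firms' prior can take her place. The quorum rule of Proposition \ref{prop:quorum} needs no forecaster, but it uses $\lambda$ and may have other equilibria besides the sincere one.

\paragraph{Information and Objectives.} Our proofs use independence across firms. They allow distributions to depend on public information about the startup, but they do not cover correlated private signals. Nor do they cover objectives that include the rivals' privately known losses, or the effect of regulation on the creation of startups.

\section{Conclusion}

A regulator who cannot tell productive acquihires from preemptive ones has better options than allowing or banning them all. With commitment and independent private information, it can arrange the sale so that no firm can lower a rival's expected chances. When exposures are unrestricted, this yields the best possible guarantee, which is at least $1/e$ of the first-best gain. With symmetric firms and two match types, the optimal policy is a quorum rule for every range of exposures, and it retains at least half.

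We leave open whether one half can be guaranteed for all independent match distributions. The results also have an implication that could be tested in the laboratory. In the sincere equilibrium of the quorum rule for $\rho=0$, the frequency of requests does not respond to the loss from a rival's acquisition, whereas under sequential offers a large enough loss induces low-match firms to buy.

\newpage
\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Proofs of Propositions \ref{prop:value}(ii) and \ref{prop:expost}}\label{app:value}

Both results follow from a bound on the choices of a single firm. A \emph{menu} is a set of triples $(q,y,t)\in[0,1]\times[0,1]^D\times\R$. A firm of type $(\theta,z)$ values a triple at $\theta q-\kappa z\cdot y-t$.

\begin{lemma}\label{lem:menu}
Fix a probability density $g$ on $\R^D$ and $\Delta>0$. There is a function $\eta$, with $\eta(\kappa)\to0$ as $\kappa\to\infty$, such that the following holds for every menu and all $\theta,\theta'$ with $|\theta-\theta'|\leq\Delta$. Suppose that types $(\theta,z)$ and $(\theta',z)$ choose optimally, possibly at random, for $g$-almost every $z$. Let $y(\theta,z)$ and $y(\theta',z)$ be their expected choices of $y$. Then, for every coordinate $r$,
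\[
\Big|\int\big(y_r(\theta,z)-y_r(\theta',z)\big)g(z)\,dz\Big|\leq\eta(\kappa).
\]
\end{lemma}

\begin{proof}
For every $z\in\R^D$, let $U(\theta,z)$ be the supremum of the firm's payoff over the menu. It is finite at some point and $(q,y)$ is bounded, so it is finite everywhere. It is convex and Lipschitz in $z$, and its partial derivatives exist almost everywhere and lie in $[-\kappa,0]$. Moreover, $|U(\theta,z)-U(\theta',z)|\leq\Delta$.

Where the choice is optimal, $-\kappa y(\theta,z)$ is a subgradient of $U(\theta,\cdot)$. Thus the function
\[
Y(z)=\frac1\kappa\,\frac{\partial}{\partial z_r}\big(U(\theta',z)-U(\theta,z)\big)
\]
satisfies $|Y|\leq1$ almost everywhere and equals $y_r(\theta,z)-y_r(\theta',z)$ for $g$-almost every $z$. For any continuously differentiable $\chi$ with compact support, integration by parts gives $|\int Y\chi|\leq(\Delta/\kappa)\|\partial_r\chi\|_1$. Hence $|\int Yg|$ is at most
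\[
\eta(\kappa)\equiv\inf_\chi\Big\{\|g-\chi\|_1+\frac\Delta\kappa\max_r\|\partial_r\chi\|_1\Big\}.
\]
Such functions $\chi$ are dense in $L^1$, so $\eta(\kappa)\to0$.
\end{proof}

\paragraph{Proposition \ref{prop:value}(ii).} Part (i) gives $W(f,G^\kappa)\geq V(f)$. For the reverse bound, take any sequence $\kappa\to\infty$, with a mechanism and an equilibrium for each term. Let $x_j^\kappa(\theta)$ be the equilibrium probability that $j$ acquires the startup, conditional on the profile of matches. Allocation rules form a compact set, and welfare is a linear function of the rule. It therefore suffices to show that every limit point $x$ of $(x^\kappa)$ is neutral.

Fix a firm $i$. Given the other players' strategies, each message of $i$ determines its probability $q$ of acquiring the startup, its expected payment $t$, and the probabilities
\[
y_{j,\tau}=\Pr(\theta_j=\tau\text{ and $j$ acquires the startup}),\qquad j\neq i,\ \tau\in\Theta_j.
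\]
By independence, this menu does not depend on $i$'s type. Since $z_i$ is independent of $\theta_i$, Lemma \ref{lem:menu} gives, for all $\theta_i,\theta_i'\in\Theta_i$,
\[
f_j(\tau)\,\Big|\E[x_j^\kappa\mid\theta_i,\theta_j=\tau]-\E[x_j^\kappa\mid\theta_i',\theta_j=\tau]\Big|\longrightarrow0.
\]
So $x$ satisfies \eqref{eq:neutral}. For almost every $z_i$, adding the incentive constraints of types $(\theta_i,z_i)$ and $(\theta_i',z_i)$ gives $(\theta_i-\theta_i')\big(q(\theta_i,z_i)-q(\theta_i',z_i)\big)\geq0$. Averaging over $z_i$ and passing to the limit shows that $Q_i$ is nondecreasing. Hence $x$ is neutral.

\paragraph{Proposition \ref{prop:expost}.} Define $x^\kappa$ and $x$ as above, now for ex post equilibria. Apply Lemma \ref{lem:menu} to the menu that firm $i$ faces conditional on $(\theta_{-i},z_{-i})$. The bound does not depend on the menu, so we may average over $z_{-i}$ to obtain
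\[
|x_j^\kappa(\theta_i,\theta_{-i})-x_j^\kappa(\theta_i',\theta_{-i})|\longrightarrow0\qquad\text{for all }j\neq i.
\]
Thus $x_j$ depends only on $\theta_j$. Let $\bar x_j$ be its maximum. Feasibility at the profile where all these maxima are attained gives $\sum_j\bar x_j\leq1$. Welfare under $x$ is therefore at most $\sum_j\bar x_j\E[w_j(\theta_j)^+]\leq\max_j\E[w_j(\theta_j)^+]$.

Conversely, offer the startup only to a firm $j$ attaining this maximum, at a fee between $\theta_j^0$ and $\theta_j^1$. It is dominant for that firm to buy exactly when it is eligible, whatever its exposure.

\subsection{Proof of Proposition \ref{prop:cost}}\label{app:cost}

In case (ii) of Proposition \ref{prop:quorum}, the approval probability is $a(K)=\alpha\one\{K\geq k\}+(1-\alpha)\one\{K\geq k+1\}$, with $k\leq n-1$. By \eqref{eq:tail}, the condition $\E[K\mid\text{sale}]=m$ implies
\begin{align}
&(1-\rho)A=\alpha kP_k+(1-\alpha)(k+1)P_{k+1},\label{eq:balance}\\
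&kP_k/T_k\leq1-\rho<(k+1)P_{k+1}/T_{k+1}.\label{eq:bracket}
\end{align}

\paragraph{Part (i).} The feasible set of \eqref{eq:aux} grows with $\rho$, so it suffices to consider $\rho=0$. Case (ii) of Proposition \ref{prop:quorum} then applies, with $m=1+(n-1)\lambda$. We show that $A\geq T_1/2$.

\emph{Case 1: $k=1$.} The variable $(K-1)^+$ counts the high-match firms that are preceded, in index order, by another one. Since $1-(1-\lambda)^i$ is concave in $i$,
\[
\E(K-1)^+=\lambda\sum_{i=0}^{n-1}\big(1-(1-\lambda)^i\big)\geq\lambda\sum_{i=0}^{n-1}\frac in\,T_1=\frac{(n-1)\lambda}{2}\,T_1.
\]
The minimum in \eqref{eq:A} is attained at $j=k=1$, so $A\geq T_1/2$.

\emph{Case 2: $2\leq k\leq n\lambda$.} Here $P_1\leq\dots\leq P_k$ and $(k+1)P_{k+1}\geq kP_k$. By \eqref{eq:balance}, $A\geq kP_k\geq P_1+\dots+P_k\geq T_1-A$.

\emph{Case 3: $k\geq2$ and $k>n\lambda$.} Let $\xi=(n-k)\lambda/(1-\lambda)$, so that $0<\xi<k$ and $(k+1)P_{k+1}=\xi P_k$. By \eqref{eq:balance}, $A\geq\xi P_k$. For $j\geq k+1$ we have $P_{j+1}\leq\xi P_j/(k+2)$. Together with \eqref{eq:bracket}, this gives
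\begin{align}\label{eq:geom}
k-1\leq\frac{T_{k+1}}{P_k}\leq\frac{\xi(k+2)}{(k+1)(k+2-\xi)}<\frac{k(k+2)}{2(k+1)}.
\end{align}
The last expression is below $k-1$ for $k\geq3$, so $k=2$. Then \eqref{eq:geom} gives $\xi\geq12/7$ and, since $\xi<2$, also $T_3\leq2\xi P_2/3$. Moreover, $P_1=2(1-\lambda)P_2/((n-1)\lambda)\leq2P_2/\xi$. Hence
\[
\frac{T_1}{P_2}\leq\frac2\xi+1+\frac{2\xi}3\leq\frac{13}6+\frac{2\xi}3\leq2\xi,
\]
where the last step uses $4\xi/3\geq16/7>13/6$. Thus $T_1\leq2\xi P_2\leq2A$.

For the limit, note that $\E(K-1)^+\leq\E\binom K2=n(n-1)\lambda^2/2$. Taking $j=1$ in \eqref{eq:A} gives $A\leq n\lambda/2$, while $T_1\sim n\lambda$ as $\lambda\to0$.

\paragraph{Part (ii).} Since $\Pr(K\geq2\mid K\geq1)\to1$, case (ii) of Proposition \ref{prop:quorum} applies for large $n$. Let $\sigma^2=n\lambda(1-\lambda)$. We use the local de Moivre--Laplace theorem \citep[Section VII.3]{Feller}: for fixed $\lambda$ and $|j-n\lambda|=o(n^{2/3})$,
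\[
P_j\sim\frac{1}{\sigma\sqrt{2\pi}}\exp\Big(-\frac{(j-n\lambda)^2}{2\sigma^2}\Big).
\]
Fix $\gamma>0$ and let $j=\lfloor n\lambda-\sigma\sqrt{\gamma\ln n}\rfloor$. Then $T_j\to1$ and $jP_j$ is of order $n^{(1-\gamma)/2}$. So $jP_j/T_j$ tends to zero if $\gamma>1$ and to infinity if $\gamma<1$. By \eqref{eq:tail}, this ratio is increasing in $j$. It follows from \eqref{eq:bracket} that
\[
n\lambda-k\sim\sigma\sqrt{\ln n}\qquad\text{and}\qquad A\to1.
\]
For $1\leq j\leq k<n\lambda$ we have $P_{j-1}/P_j\leq k/(n\lambda)$. Comparison with a geometric distribution gives
\[
0\leq\E[k-K\mid\text{no sale}]\leq\E[k-K\mid K<k]\leq\frac{n\lambda}{n\lambda-k}=o\big(\sigma\sqrt{\ln n}\big).
\]
Hence $\E[n\lambda-K\mid\text{no sale}]\sim\sigma\sqrt{\ln n}$. Finally, $\E K=n\lambda$ and $\E[K\mid\text{sale}]=m$ imply
\[
(1-A)\,\E[n\lambda-K\mid\text{no sale}]=A(1-\rho)(1-\lambda).
\]
Thus $1-A\sim(1-\rho)(1-\lambda)/(\sigma\sqrt{\ln n})$, as claimed.

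\subsection{Proof of Lemma \ref{lem:lottery}}\label{app:lottery}

With one firm, set $u_j(\{j\})=1/e$. With more, we construct a preliminary lottery and then adjust it on sets of size two and on singletons.

\paragraph{A preliminary lottery.} Let $p=\sum_ip_i$. For $t\in[0,1]$ and $j\in S$, define
\[
g_i(t)=1-\int_0^te^{-p_is}\,ds\in[0,1],\qquad v_j(S)=\int_0^1e^{-(1-p)t}\,e^{-p_jt}\prod_{i\in S\setminus\{j\}}g_i(t)\,dt.
\]
Since $e^{-p_jt}=-g_j'(t)$ and $p\leq1$,
\[
\sum_{j\in S}v_j(S)\leq-\int_0^1\frac{d}{dt}\prod_{i\in S}g_i(t)\,dt\leq1.
\]
Using $1-p_r+p_rg_r(t)=e^{-p_rt}$ for each $r\neq i,j$, we obtain
\begin{align}\label{eq:pair}
\E[v_j(S)\mid i,j\in S]=\int_0^1e^{-t}H_i(t)\,dt,\quad H_i(t)\equiv e^{p_it}g_i(t)=\frac{1-(1-p_i)e^{p_it}}{p_i}.
\end{align}
The function $H_i$ is concave, with $H_i(0)=1$, $H_i'(0)=-(1-p_i)$ and $H_i(1)\geq0$. Hence $1-t\leq H_i(t)\leq1-t+p_it$. Since $\int_0^1e^{-t}(1-t)\,dt=1/e$ and $\int_0^1te^{-t}\,dt=1-2/e<1/e$,
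\begin{align}\label{eq:sandwich}
\frac1e\leq\E[v_j(S)\mid i,j\in S]\leq\frac{1+p_i}{e}.
\end{align}

\paragraph{Sets of size two.} The contribution of $S=\{i,j\}$ to \eqref{eq:pair} is obtained by multiplying the integrand by
\[
\prod_{r\neq i,j}(1-p_r)e^{p_rt}\geq1-\sum_{r\neq i,j}p_r\geq p_i.
\]
By \eqref{eq:sandwich}, sets of size at least three therefore contribute at most $(1-p_i)(1+p_i)/e\leq1/e$, while all sets together contribute at least $1/e$. Set $u_j(S)=v_j(S)$ for $|S|\geq3$. We can then choose $u_j(\{i,j\})\in[0,v_j(\{i,j\})]$ so that
\begin{align}\label{eq:exact}
\E[u_j(S)\mid i,j\in S]=1/e.
\end{align}
The number $u_j(\{i,j\})$ enters \eqref{eq:exact} only for the ordered pair $(j,i)$, so all these choices can be made separately. They preserve feasibility because they only lower probabilities.

\paragraph{Singletons.} Fix $j$, and let $\bar p=\max_{i\neq j}p_i$ and $C_j=\E[u_j(S)\one\{|S|\geq2\}\mid j\in S]$. By \eqref{eq:exact}, $\E[u_j(S)\one\{i\in S\}\mid j\in S]=p_i/e$ for every $i\neq j$. Taking the largest of these terms and their sum gives $\bar p/e\leq C_j\leq1/e$. Moreover,
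\[
\Pr(S=\{j\}\mid j\in S)=\prod_{i\neq j}(1-p_i)\geq(1-\bar p)^{1/\bar p}\geq\frac{1-\bar p}{e}.
\]
The first inequality holds because $\ln(1-s)/s$ is negative and decreasing on $(0,1)$ and $p\leq1$. The second follows from $\ln(1-s)\geq-s/(1-s)$. Consequently,
\[
u_j(\{j\})\equiv\frac{1/e-C_j}{\prod_{i\neq j}(1-p_i)}
\]
lies in $[0,1]$. This choice gives $\E[u_j(S)\mid j\in S]=1/e$ and does not affect \eqref{eq:exact}.

\paragraph{Optimality of the constant.} Let $p_i=1/n$ for all $i$, and suppose that the equalities in the lemma hold with $\beta$ in place of $1/e$. Summing over ordered pairs of firms gives
\[
\frac{n-1}{n}\,\beta=\E\Big[(|S|-1)\sum_{j\in S}u_j(S)\Big]\leq\E(|S|-1)^+=\Big(1-\frac1n\Big)^n.
\]
Thus $\beta\leq(1-1/n)^{n-1}$, which tends to $1/e$.

\newpage
\end{document}
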